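# Markov Games Are Statistically Harder Than MDPs Under Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, under linear function approximation, equilibria of Markov games can require more samples than optimal policies of Markov decision processes (MDPs), whatever the algorithm.

Our main result concerns discounted general-sum games whose transitions are mixtures of $d$ unknown distributions, each of which can be sampled. At fixed accuracy and discount factor, $\tilde O(d)$ samples suffice in this model for MDPs, for zero-sum games and for nonstationary equilibria. We show that a stationary $\epsilon$-equilibrium needs $\Omega(d^2/\epsilon)$ samples, even with two players who take turns. We also give algorithms for stationary Nash and coarse correlated equilibria whose sample sizes do not depend on the numbers of states and actions. For fixed accuracy, discount factor and number of players, the minimax sample complexity is therefore $\tilde\Theta(d^2)$, which is the cost of a covering argument.

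For episodic zero-sum games, we show that closure of the linear class under the minimax Bellman equation does not make self-play efficient: $2^{\Omega(H)}$ episodes may be needed when $d=1$. We also answer a question of Xie, Chen, Wang and Yang (2020). The $\epsilon$-net inside their algorithm cannot simply be deleted, but a convex program can replace it.

## 1 Introduction

In single-agent reinforcement learning, one seeks an optimal policy of an unknown MDP. With several agents the model becomes a Markov game (Shapley, 1953), and the target becomes an equilibrium. Large instances of either problem call for function approximation, with a sample size governed by the number of features and not by the numbers of states and actions.

Xie et al. (2020) obtained such a guarantee for zero-sum games with a linear model. Their method solves general-sum matrix games, whose equilibrium values, they observed, are unstable under perturbation. They handled this by a covering argument, with an $\epsilon$-net built into the algorithm. They asked whether the net is needed, and noted that the leave-one-out alternative to covering had no evident extension to function approximation. They also suggested that linearity of the model itself is essential.

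For MDPs, both covering and model linearity can be avoided. With anchor features, a leave-one-out argument gives a sample size linear in $d$ (Cui and Yang, 2020). Closure under the Bellman equation can replace the linear model (Zanette et al., 2020). Meanwhile, the sharpest bounds for linear zero-sum games have come to equal those for MDPs (Li et al., 2026). This leaves a basic question: *with function approximation, is an equilibrium statistically any harder to learn than an optimal policy?*

In this paper we show that it is, in each of the two models just mentioned.

| Model | MDPs | Games |
|---|---|---|
| Anchor features, fixed accuracy and discount | $\tilde\Theta(d)$ samples | $\tilde\Theta(d^2)$ for stationary general-sum equilibria (Theorems 1, 2) |
| Linear class closed under the Bellman equation | $\mathrm{poly}(d,H)$ episodes | $2^{\Omega(H)}$ for zero-sum equilibria (Theorem 3) |

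Both lower bounds hold against learners with unlimited computation. Theorem 4 then settles the question about the net.

The first separation is the harder one to prove, because any *fixed* guess of the equilibrium values can be checked with $\tilde O(d)$ samples. The difficulty must lie in choosing among exponentially many guesses that all fit the data. We use three ideas.

1. **Hiding the end of a path.** Each sample shows a random half of some links of an exponentially long path. With too few samples, many links are never seen, and the true end looks like every other loose end. We spread the links over $\Theta(d)$ distributions, so that each must be sampled $\Omega(d)$ times.

2. **Turning instability into computation.** In a general-sum game, a small change in one player's incentives can change the other's value by a constant. We use this amplification to make the value functions follow the hidden path. Every approximate stationary equilibrium then identifies its end.

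3. **Stabilizing without losing fixed points.** A stationary equilibrium is a fixed point, which deterministic rounding can destroy. For the upper bound we use a continuous selection of approximate coarse correlated equilibria. For Nash equilibria we round independently at each state of small probability.

### 1.1 Related Work

The anchor model is due to Yang and Wang (2019), who established the rate $\tilde\Theta(d(1-\gamma)^{-3}\epsilon^{-2})$ for MDPs. Jia et al. (2019) obtained $\tilde O(d(1-\gamma)^{-4}\epsilon^{-2})$ for turn-based zero-sum games, and Cui and Yang (2020) analyzed plug-in solvers. Our hard instances are turn-based games in this model, without the zero-sum condition. Zhang et al. (2020) and Subramanian et al. (2023) study tabular discounted games, to which our lower bound does not apply.

For episodic zero-sum linear games, Li et al. (2026) attain the single-agent minimax rate in the leading term. Jin et al. (2022) and Huang et al. (2022) treat general function classes. Huang et al. show that closure under the minimax Bellman operator, with a bounded eluder-type dimension, gives low regret against an arbitrary opponent. The equilibrium guarantees of both papers make further assumptions, and Theorem 3 shows that some further assumption is needed. Separations of other kinds are known for many players (Babichenko, 2016) and for fixed datasets (Cui and Du, 2022).

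Closest in spirit to Theorem 1 are the proofs that stationary equilibria of turn-based games are PPAD-hard to compute (Daskalakis et al., 2023; Jin et al., 2023). From them we take the idea of using states as gates. Their games are known to the algorithm, so they give no sample lower bound.

Several other ingredients have precedents. Embedding a path in a Brouwer map goes back to Hirsch et al. (1989), and our map resembles that of Lin and Sternfeld (1985). Codewords, local descriptions and quadratic imitation payoffs appear in Rubinstein (2016) and Babichenko and Rubinstein (2017). Feldman (2016) erases random halves of a code to defeat empirical risk minimization in convex optimization. Other algorithms escape his construction, whereas none escapes ours. Our upper bound for Nash equilibria is a finite-sample version of the convexification and purification used in existence proofs (Nowak and Raghavan, 1992; He and Sun, 2017).

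## 2 Background and Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, and $\mu(f)=\int f\,d\mu$. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tilde O$ also hides logarithms of $m$, $d$, $1/\epsilon$, $1/(1-\gamma)$ and $1/p$, where $p$ is the failure probability. It never hides dependence on the number of states or actions.

In a normal-form game with payoffs $u=(u_1,\dots,u_m)$, a distribution $\sigma$ on joint actions is an *$\eta$-coarse correlated equilibrium* ($\eta$-CCE) if
$$\mathbb E_{a\sim\sigma}\,u_i(a_i',a_{-i})\le\mathbb E_{a\sim\sigma}\,u_i(a)+\eta\qquad\text{for all } i,\ a_i'.$$
A product distribution with this property is an *$\eta$-Nash equilibrium* ($\eta$-NE).

### 2.2 General-Sum Markov Games

A game has $m$ players, a finite state space, finite action sets that may depend on the state, and a discount factor $\gamma\in(0,1)$. The rewards $r_i(x,a)\in[0,1]$ are known and the kernel $\mathbb P(\cdot|x,a)$ is unknown. The game is *turn-based* if at most one player has a choice at each state.

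#### 2.2.1 Value Functions

A stationary policy $\sigma$ assigns a distribution on joint actions to each state. Let $V_i^\sigma(x)$ be the expected discounted reward of player $i$ from state $x$. Let $V_i^{*,\sigma}(x)$ be her optimal value when the others follow the marginal $\sigma_{-i}$. The policy is an $\epsilon$-CCE if
$$V_i^{*,\sigma}(x)\le V_i^\sigma(x)+\epsilon\qquad\text{for all } i,\ x.\tag{1}$$
It is an $\epsilon$-NE if it is also a product at every state. The two notions agree in turn-based games. For nonstationary policies, we impose (1) at the initial time.

#### 2.2.2 Linear Structures

**Assumption 1 (Anchor Features).** There are known probability vectors $\phi(x,a)\in\mathbb R^d$ and unknown distributions $\mu_1,\dots,\mu_d$ on states such that
$$\mathbb P(\cdot|x,a)=\sum_{j=1}^d\phi_j(x,a)\,\mu_j.$$
Each $e_j$ is the feature of some state-action pair.

We call the indices $j$ *anchors*.

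**Remark 1.** In a two-player game the rewards can be made linear as well. Replace anchor $j$ by four anchors $(j,s)$, $s\in\{0,1\}^2$, with reward vector $s$, distribution $\mu_j$ and weight $\phi_j\prod_i r_i^{s_i}(1-r_i)^{1-s_i}$. Theorem 1 therefore also holds with the linear rewards assumed by Xie et al. (2020).

## 3 Main Results for the General-Sum Setting

### 3.1 Setup and Performance Metrics

The learner adaptively requests independent samples from $\mathbb P(\cdot|x,a)$ at pairs of its choice, and then outputs a policy. We count the requests. Any request can be simulated by drawing $j\sim\phi(x,a)$ and sampling $\mu_j$, so we may assume that only anchors are sampled.

The following baseline is a standard consequence of value iteration with fresh samples.

**Proposition 1.** Under Assumption 1, for $\epsilon\le1$, $\tilde O(d(1-\gamma)^{-7}\epsilon^{-2})$ samples suffice to find each of the following with probability $1-p$:

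- (a) a nonstationary Markov $\epsilon$-NE of any game;
- (b) a stationary $\epsilon$-NE of any two-player constant-sum game.

### 3.2 Algorithm

For $y\in[0,1]^{m\times d}$, define the *stage game* $u_x^y$ at state $x$ by
$$u^y_{x,i}(a)=(1-\gamma)\,r_i(x,a)+\gamma\sum_j\phi_j(x,a)\,y_{ij}.$$
The entry $y_{ij}$ is a guess for the normalized value $(1-\gamma)\mu_j(V_i)$.

The subroutine $\texttt{STABLE\_CCE}(u,\eta)$ returns an $\eta$-CCE of $u$ whose vector of expected payoffs has the least Euclidean norm. This is a convex quadratic program. Its optimal payoff vector is unique, and we denote it by $v_\eta(u)$.

> **Algorithm 1 (Stable Plug-In).** Input: $n$ and $\eta$.
> 1. Draw $n$ samples from each $\mu_j$. Let $\hat\mu_j$ be their empirical distribution.
> 2. Writing $v^y(x)=v_\eta(u_x^y)$, find $y$ with $y_{ij}=\hat\mu_j(v_i^y)$ for all $i,j$.
> 3. Output $\sigma(x)=\texttt{STABLE\_CCE}(u_x^y,\eta)$.

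#### 3.2.1 Technical Considerations

Exact CCE values can jump, but $v_\eta$ is continuous for $\eta>0$ (Lemma 5). Brouwer's theorem therefore supplies the solution in step 2. The continuity comes from convexity of the set of CCEs. The set of NEs is not convex, so Appendix A.3 uses a different algorithm for them.

### 3.3 Theoretical Guarantees

**Theorem 1 (Lower Bound).** There are absolute constants $c,\epsilon_0,d_0>0$ such that the following holds for all $d\ge d_0$ and $\epsilon\in(0,\epsilon_0]$. There is a family of two-player turn-based games with $\gamma=1/2$ that satisfy Assumption 1 and differ only in $(\mu_j)$. Any algorithm that outputs a stationary $\epsilon$-CCE with probability at least $1/2$ on every game in the family requests, on some game, at least
$$c\,d^2/\epsilon$$
samples in expectation.

**Theorem 2 (Upper Bounds).** Suppose Assumption 1 holds and $\epsilon\le1$. Each of the following succeeds with probability $1-p$.

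- (a) For suitable $n$ and $\eta$, Algorithm 1 outputs a stationary $\epsilon$-CCE using $\tilde O\big(\frac{md^2}{(1-\gamma)^4\epsilon^2}\big)$ samples.
- (b) There is an algorithm that outputs a stationary $\epsilon$-NE using $\tilde O\big(\frac{md^2}{(1-\gamma)^4\epsilon^2}+\frac{d^2}{(1-\gamma)^8\epsilon^4}\big)$ samples.

Theorem 1 is proved in Section 5. Theorem 2 and Proposition 1 are proved in Appendix A.

**Optimality of the bounds:** Fix $m\ge2$, $\gamma=1/2$ and $\epsilon\le\epsilon_0$. The minimax sample complexity is then $\tilde\Theta(d^2)$ for both stationary NEs and stationary CCEs. In Theorem 2(a), the second factor of $d$ is the logarithm of a covering number. Theorem 1 shows that neither leave-one-out analysis nor any other technique can remove it. By Proposition 1, dropping either stationarity or the general-sum payoffs does remove it.

**Scope:** The bounds do not match in $\epsilon$, and we do not optimize $m$ or $\gamma$. The hard games have $2^{O(d)}$ actions, as in the usual lower bounds for linear bandits, and $2^{2^{O(d)}}$ states. The proof uses the requirement in (1) that the policy be an equilibrium from every state.

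**Computational complexity:** The algorithms of Theorem 2 are not efficient. The task is PPAD-hard even when the game is known (Daskalakis et al., 2023).

## 4 Main Results for the Zero-Sum Setting

### 4.1 Setup and Performance Metrics

We now take the self-play setting of Xie et al. (2020). The learner controls both players for $K$ episodes of $H$ steps, and $T=KH$. Rewards are unknown and lie in $[-1,1]$, initial states are arbitrary, and there is no sampling oracle. The row player maximizes. Let $\pi^k$ and $\nu^k$ be the marginal policies in episode $k$, and let $*$ denote a best response. The total duality gap is
$$\mathrm{Gap}(K)=\sum_{k=1}^K\big[V_1^{*,\nu^k}(x_1^k)-V_1^{\pi^k,*}(x_1^k)\big].$$

### 4.2 Closure Under the Bellman Equation

Call a game *minimax complete* for features $\phi$ if, for every step $h$ and every $w\in\mathbb R^d$, some $w'$ satisfies
$$\phi(x,a,b)^\top w'=r_h(x,a,b)+\mathbb E_{x'\sim\mathbb P_h(\cdot|x,a,b)}\,\mathrm{val}\big(\phi(x',\cdot,\cdot)^\top w\big)$$
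at all triples of step $h$. Here $\mathrm{val}$ is the value of a matrix game, and the last term is omitted when $h=H$. For MDPs, this condition with the usual norm bounds gives regret $\mathrm{poly}(d,H)\sqrt K$ up to logarithms (Zanette et al., 2020).

**Theorem 3 (Completeness Is Not Enough).** For each $H\ge2$ there is a family of minimax complete games with $d=1$, two actions per player, deterministic transitions and a fixed initial state, with the following property. For every algorithm and every $K\le2^{H-2}$, some game in the family has $\mathbb E\,\mathrm{Gap}(K)\ge K/4$. Likewise, on some game, the policy pair output after $K$ episodes has expected duality gap at least $1/4$.

The short proof is in Appendix B. Combined with the result of Huang et al. (2022), it shows that finding an equilibrium while controlling both players can be exponentially harder than securing the value against an adversary.

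### 4.3 The Role of the $\epsilon$-Net

The algorithm OMNI-VI of Xie et al. (2020) works backward in $h$. It forms $\Lambda=I+\sum\phi\phi^\top$ from past data, and computes ridge estimates $\overline w$ and $\underline w$ with targets $r+\overline V_{h+1}$ and $r+\underline V_{h+1}$. It then sets
$$\overline Q=\phi^\top\overline w+\beta\|\phi\|_{\Lambda^{-1}},\qquad \underline Q=\phi^\top\underline w-\beta\|\phi\|_{\Lambda^{-1}},$$
both clipped to $[-H,H]$. It rounds these functions to a net and plays a CCE of the rounded game, in which the row player maximizes $\overline Q$ and the column player minimizes $\underline Q$. The values $\overline V_h$ and $\underline V_h$ are the means of $\overline Q$ and $\underline Q$ under that CCE.

For linear rewards and transitions, their Theorem 1 gives $\mathrm{Gap}(K)=O(\sqrt{d^3H^3T\iota^2})$ with probability $1-p$. Here $\iota=\log(2dT/p)$ and $\beta$ is a large constant times $dH\sqrt\iota$. The bound holds for any deterministic CCE solver.

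**Theorem 4 (The Net).**

- (a) For every $K$ and $\beta\ge2$, there are a linear game with $d=7$, $H=2$ and two actions per player, a fixed sequence of initial states, and a deterministic exact CCE solver, such that OMNI-VI without rounding has $\mathrm{Gap}(K)\ge\frac12\big(K-5\lceil100\beta^2\rceil\big)$ with probability at least $0.9$.
- (b) Omit the rounding, and instead apply $\texttt{STABLE\_CCE}$ with $\eta=1/(2HT)$ to the payoffs $\frac{H+\overline Q}{2H}$ and $\frac{H-\underline Q}{2H}$. Then the bound of Xie et al. continues to hold.

Thus no analysis can recover their guarantee for an arbitrary solver once the net is deleted, although a suitable solver needs no net. The proof is in Appendix C.

## 5 Proof of Theorem 1

The argument has five steps.

1. **Hidden path:** We define a random path whose end is hard to identify (Section 5.1).
2. **Embedding:** We build a Lipschitz map whose approximate fixed points lie at that end (Section 5.2).
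3. **Local description:** We express the map through a constant number of scalar functions, each additive in the path (Section 5.3).
4. **Gadgets:** We show that a state can evaluate a Lipschitz function (Section 5.4).
5. **Final bound:** We assemble the game (Section 5.5).

### 5.1 The Hidden Path

Fix a large integer $\ell$ and put $N=2^\ell$. The vertices of the *host graph* are pairs $(\alpha|\beta)$ of binary strings of length at most $\ell$, at least one of which has length exactly $\ell$. We identify $(u|\emptyset)$ with $(\emptyset|u)$ and call this vertex *hub* $u$.

The *route* from hub $u$ to hub $v$ starts at $(u|\emptyset)$ and appends the bits of $v$ one at a time, reaching $(u|v)$. It then repeatedly deletes the last bit of the first string, reaching $(\emptyset|v)$. The directed edges of the host graph are the edges of all routes. There are at most $4^{\ell+1}$ vertices. Each meets at most four edges, and no two edges have the same endpoints.

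An *instance* consists of an ordering $u_1,\dots,u_N$ of the hubs with $u_1=0^\ell$, and a label in $[\ell]$ for each route from $u_i$ to $u_{i+1}$. Let $E$ be the set of edges on these $N-1$ routes, and $E_g$ the set of edges on those labeled $g$. An interior vertex of a route determines the route's start or its end, so $E$ is a simple directed path. We call $u_N$ its *sink*.

Fix $q\in(0,1/2]$. A *probe* of label $g$ returns nothing with probability $1-2q$. Otherwise it is *informative*, and it reveals each route labeled $g$ independently with probability $1/2$.

**Lemma 1 (The Sink Is Hidden).** Draw the instance uniformly at random. For large $\ell$, an algorithm that identifies the sink with probability at least $1/2$ makes $\Omega(\ell^2/q)$ probes in expectation.

*Proof.* Fix the algorithm's randomness and a complete transcript. Let $n_g$ be the number of informative probes of label $g$, and let $M$ be $N-1$ minus the number of distinct routes revealed.

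An instance has zero likelihood unless it contains the revealed routes with their observed labels. If it does, its likelihood is proportional to $\prod_{\text{routes}}2^{-n_{\text{label}}}$. Averaging over the labels of the unrevealed routes gives the factor $(\ell^{-1}\sum_g2^{-n_g})^M$, which does not depend on the ordering. The posterior is therefore uniform over the orderings that contain the revealed routes.

These routes partition the hubs into $M+1$ chains. The chain containing $u_1$ comes first, and the others follow in uniformly random order. So if $M\ge100$, any guess of the sink is correct with conditional probability at most $0.01$.

Put $k=\lfloor\ell/2\rfloor$, and generate the successive informative replies for each label in advance. The number of routes labeled $g$ that are missed by the first $k$ replies is binomial with parameters $N-1$ and $2^{-k}/\ell$. Its mean is at least $2^{\ell/2-1}/\ell$. By Chernoff's inequality and a union bound, all $\ell$ of these counts are at least $100$ with probability $0.99$.

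On that event, $M\ge100$ unless every label receives at least $k$ informative probes. If the algorithm makes $n$ probes in expectation, Markov's inequality bounds the probability of this exception by $2qn/(\ell k)$. Hence $1/2\le0.02+2qn/(\ell k)$. ∎

### 5.2 Embedding the Path

Set $D=1000(\ell+1)$ and $\delta=1/200$. On $\mathbb R^D$ we use the norm $\|y\|=2(D^{-1}\sum_ky_k^2)^{1/2}$.

By Hoeffding's inequality and a union bound, there are codewords $\xi_v\in\{0,1\}^D$, one for each host vertex, with $|\langle2\xi_u-\mathbf 1,2\xi_v-\mathbf 1\rangle|\le D/12$ for $u\ne v$. Suppose $\alpha$ has at most four nonzero entries and they sum to zero. Gershgorin's theorem gives
$$\tfrac34\|\alpha\|_2^2\le\Big\|\sum_v\alpha_v\xi_v\Big\|^2\le\tfrac54\|\alpha\|_2^2.\tag{2}$$
Each edge corresponds to the segment between its two codewords. By (2), the segments of vertex-disjoint edges are at distance at least $\sqrt3/2$.

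Let $v_0,\dots,v_L$ be the vertices of $E$ in order. Let $\Gamma$ be the piecewise linear curve with $\Gamma(i)=\xi_{v_i}$, extended as a constant on each side of $[0,L]$. Then
$$\tfrac12\min\{|t-t'|,1\}\le\|\Gamma(t)-\Gamma(t')\|\le2|t-t'|\qquad\text{for } t,t'\in[0,L].\tag{3}$$
This is immediate from (2) for points on the same segment or on disjoint segments. For $t=i-a$ and $t'=i+b$ on adjacent segments, the coefficient vector is $(a,b-a,-b)$, whose squared length is at least $(a+b)^2/2$.

Let $R(y)$ be the distance from $y$ to the curve. When $R(y)\le3\delta$, define the position of $y$ along the curve by
$$\tau(y)=\frac{\int_0^Lt\,k_y(t)\,dt}{\int_0^Lk_y(t)\,dt},\qquad k_y(t)=\big(4\delta-\|y-\Gamma(t)\|\big)_+.$$
By (3), the denominator is at least $\delta^2/4$ and the support of $k_y$ has diameter at most $16\delta$. That support contains the parameter of a point nearest to $y$. Hence
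$$\|y-\Gamma(\tau(y))\|\le35\delta.\tag{4}$$

We need two continuous functions of $R$. Let $\omega$ equal $1$ for $R\le\delta$ and $-1$ for $R\ge2\delta$. Let $\psi$ equal $1$ for $R\le2\delta$ and $0$ for $R\ge3\delta$. Both are linear in between. Define $F_E:[0,1]^D\to[0,1]^D$ by
$$F_E(y)=\psi\,\Gamma(\tau(y)+\omega)+(1-\psi)\,\Gamma(0),$$
where $\psi$ and $\omega$ are evaluated at $R(y)$, and the first term is omitted if $\psi=0$. Points close to the curve move forward along it. Points slightly farther away move backward, and distant points return to the start.

**Lemma 2 (Fixed Points).** Each coordinate of $F_E$ is $O(1)$-Lipschitz. If $\|F_E(y)-y\|\le\delta$, then $\|y-\Gamma(L)\|\le\delta$.

*Proof.* For the first claim it suffices to consider $\|y-y'\|\le\delta$. If $R(y')>3\delta$, each coordinate changes by at most $\psi(R(y))\le\|y-y'\|/\delta$, and similarly with $y$ and $y'$ exchanged. Otherwise, by (3), the supports of $k_y$ and $k_{y'}$ lie in a common interval of length $18\delta$. Therefore
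$$|\tau(y')-\tau(y)|=\frac{\big|\int(t-\tau(y))(k_{y'}-k_y)\,dt\big|}{\int k_{y'}\,dt}=O(\|y-y'\|).$$
The functions $R$, $\psi$, $\omega$ and the coordinates of $\Gamma$ are also $O(1)$-Lipschitz, which proves the claim.

Now suppose $\|F_E(y)-y\|\le\delta$. We first show that $F_E(y)$ lies on the curve. If it does not, then $0<\psi<1$, and hence $\omega=-1$. Also $\tau(y)>2$, since otherwise $\Gamma(\tau(y)-1)$ and $\Gamma(0)$ would both lie on the first segment.

Write $\tau(y)=i+t$ with an integer $i\ge2$ and $t\in[0,1)$. The difference $\Gamma(\tau(y))-F_E(y)$ involves at most four codewords. Its coefficient at $v_{i+1}$ is $t$, and its coefficient at $v_i$ is at least $1-2t$. One of these is at least $1/3$, so by (2) the difference has norm greater than $1/4$. But (4) bounds this norm by $36\delta<1/4$, a contradiction.

Since $F_E(y)$ is on the curve, $R(y)\le\delta$, and so $F_E(y)=\Gamma(\tau(y)+1)$. This point is within $36\delta<1/2$ of $\Gamma(\tau(y))$. By (3), we must have $\tau(y)+1>L$. Thus $F_E(y)=\Gamma(L)$. ∎

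### 5.3 A Local Description

For a host edge $e$, let $S_e$ be the union of the segments of $e$ and of all edges that share a vertex with $e$. Define
$$b_e(y)=\min\Big\{1,\ \Big(2-\frac{\mathrm{dist}(y,S_e)}{4\delta}\Big)_+\Big\}.$$

If $b_e(y)$ and $b_{e'}(y)$ are both positive, then $S_e$ and $S_{e'}$ are within $16\delta<\sqrt3/2$ of each other. So $e$ and $e'$ are at distance at most three in the line graph, whose degree is at most six. We can therefore color the host edges with $C=259$ colors so that the functions $b_e$ of any one color have disjoint supports.

For any edge set $B$ and color $\chi$, put
$$Z_\chi^B(y)=\sum_{e\in B\text{ of color }\chi}b_e(y).$$
At most one term is nonzero. Hence $Z_\chi^B$ takes values in $[0,1]$, is $50$-Lipschitz, and satisfies
$$Z^E_\chi(y)=\max_{g\in[\ell]}Z_\chi^{E_g}(y).\tag{5}$$

**Lemma 3 (Locality).** There is a map $G:[0,1]^D\times[0,1]^C\to[0,1]^D$, independent of the instance, such that $F_E(y)=G(y,Z^E(y))$ for all $E$ and $y$. Each coordinate of $G$ is $O(1)$-Lipschitz for the metric $\|y-y'\|+\|z-z'\|_\infty$.

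*Proof.* Suppose we know which edges with $b_e(y)=1$ belong to $E$. Then we know the directed edges of $E$ whose segments are within $4\delta$ of $y$. We also know their predecessors and successors, or that these do not exist. This determines $\psi$ and $\omega$, and it determines $\Gamma(\tau(y)+\omega)$ when $\psi>0$, because $|\omega|\le1$. Since $\Gamma(0)$ is the same in all instances, it determines $F_E(y)$.

Take two points $(y,Z^E(y))$ and $(y',Z^{E'}(y'))$ at distance less than $1/100$. Then $\|Z^E(y)-Z^{E'}(y)\|_\infty<1$. So $E$ and $E'$ agree on all edges with $b_e(y)=1$, and $F_E(y)=F_{E'}(y)$. By Lemma 2, the coordinates of $F_E(y)$ and $F_{E'}(y')$ differ by $O(\|y-y'\|)$. For points at distance at least $1/100$, they differ by at most $1$.

Thus $G$ is well defined on the set of all such points, and each coordinate is $O(1)$-Lipschitz there. Extend each coordinate by McShane's theorem, which preserves the Lipschitz constant of a real function, and clip it to $[0,1]$. ∎

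### 5.4 Gadgets

Let $\kappa$ be a small absolute constant with $1/\kappa$ an integer. It is fixed in Section 5.5, and no $O(\cdot)$ below depends on it. Set
$$\epsilon_0=\kappa^3/4,\qquad q=2\epsilon/\kappa^3\le1/2.$$

The game has an absorbing state $\bot$ with zero rewards, and a *null anchor* concentrated on $\bot$. Every other anchor has an *owner*, who moves at all states in its support other than $\bot$. Given a stationary policy $\sigma$, the *signal* of anchor $j$ is
$$s_j=\mu_j(V_i^\sigma)\in[0,2],$$
where $i$ is the player who does **not** own $j$.

A *reader* is a state specified by the following data:

- a mover, and a set $J$ of input anchors owned by her opponent;
- a probability vector $\lambda$ on $J$, which defines $\|a\|_\lambda^2=\sum_j\lambda_ja_j^2$;
- a scale $\rho\in\{q,1\}$, and a function $f:[0,1]^J\to[0,1]$.

The mover chooses $a\in\{0,\kappa,2\kappa,\dots,1\}^J$. She receives $\frac{\kappa\rho}4(1-\|a\|_\lambda^2)$, and her opponent receives $f(a)$. The feature vector gives weight $\kappa\lambda_ja_j$ to each $j\in J$, and the remaining weight to the null anchor.

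A *selector* is a state whose mover chooses a pair $(j,a)$ with $j\in J$ and $a\in\{0,\kappa,\dots,1\}$. Rewards and features are those of action $a$ at the reader with the single input $j$, scale $q$ and $f(a)=a$.

**Lemma 4 (Evaluation).** Let $\sigma$ be a stationary $\epsilon$-CCE of a turn-based game with $\gamma=1/2$ that contains these states.

- (a) At a reader whose $f$ is $O(1)$-Lipschitz for $\|\cdot\|_\lambda$, the opponent's value is $f(\bar s)+O(\kappa)$, where $\bar s_j=\min\{s_j/\rho,1\}$.
- (b) At a selector, the opponent's value is $\min\{\max_{j\in J}s_j/q,\,1\}+O(\kappa)$.

In both cases, the opponent's value is within $\kappa$ of her expected immediate reward.

*Proof.* Suppose the mover at a reader plays $a$ once and then follows $\sigma$. Her value is
$$\frac{\kappa\rho}4\big(1-\|a\|_\lambda^2\big)+\frac\kappa2\sum_j\lambda_ja_js_j=\text{const}-\frac{\kappa\rho}4\|a-s/\rho\|_\lambda^2.$$
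By (1), the mean of this quantity under $\sigma$ is within $\epsilon$ of its maximum.

Every action satisfies $\|a-s/\rho\|_\lambda^2\ge\|a-\bar s\|_\lambda^2+\|\bar s-s/\rho\|_\lambda^2$. The grid point nearest to $\bar s$ satisfies $\|a-s/\rho\|_\lambda^2\le\kappa^2+\|\bar s-s/\rho\|_\lambda^2$. Consequently,
$$\mathbb E_\sigma\|a-\bar s\|_\lambda^2\le\kappa^2+\frac{4\epsilon}{\kappa\rho}\le3\kappa^2.$$
So the opponent's expected immediate reward is $f(\bar s)+O(\kappa)$. Her discounted continuation value lies in $[0,\kappa]$, because non-null anchors have total weight at most $\kappa$. This proves (a).

At a selector, replacing the chosen $j$ by an input of largest signal can only increase the mover's value. Hence the marginal law of $a$ is $\epsilon$-optimal at the reader with that single input, and the same calculation proves (b). ∎

### 5.5 Establishing the Lower Bound

Besides the null anchor, the game has the following anchors, for $k\in[D]$, $g\in[\ell]$ and $\chi\in[C]$. All readers in the table have scale $1$.

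| Anchor | Owner | Distribution |
|---|---|---|
| $\mathsf Y_k$ | 2 | A fixed reader with input $\mathsf U_k$ and $f(a)=a$ |
| $\mathsf S_{g,\chi}$ | 1 | $\bot$ with probability $1-2q$, and otherwise a random reader $x_{\chi,B}$ |
| $\mathsf M_\chi$ | 2 | A fixed selector with inputs $\mathsf S_{1,\chi},\dots,\mathsf S_{\ell,\chi}$ |
| $\mathsf U_k$ | 1 | A fixed reader with all $\mathsf Y$ and $\mathsf M$ anchors as inputs, and $f=G_k$ |

The reader of $\mathsf U_k$ puts weight $1/(2D)$ on each $\mathsf Y$ anchor and $1/(2C)$ on each $\mathsf M$ anchor. The reader $x_{\chi,B}$ has inputs $\mathsf Y_1,\dots,\mathsf Y_D$, uniform weights and $f=Z_\chi^B$. Since $C$ is an absolute constant, every $f$ is $O(1)$-Lipschitz for its norm $\|\cdot\|_\lambda$.

Under $\mathsf S_{g,\chi}$, the set $B$ is formed by keeping each route labeled $g$ independently with probability $1/2$. The state space contains $x_{\chi,B}$ for **every** set $B$ of host edges. For each anchor $j$, we also add a state with one action, zero rewards and feature $e_j$.

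Assumption 1 then holds. The states, actions, rewards and features do not depend on the instance, which enters only through the distributions of the anchors $\mathsf S_{g,\chi}$.

Let $\sigma$ be a stationary $\epsilon$-CCE. Let $y\in[0,1]^D$ and $z\in[0,1]^C$ be the signals of the $\mathsf Y$ and $\mathsf M$ anchors, truncated at $1$. We apply Lemma 4 to each type of anchor.

Each edge of $E_g$ lies in $B$ with probability $1/2$, and $Z_\chi^B$ is additive in $B$. So the signal of $\mathsf S_{g,\chi}$ is
$$2q\big(\mathbb E_BZ_\chi^B(y)+O(\kappa)\big)=q\big(Z_\chi^{E_g}(y)+O(\kappa)\big).$$
By (5), the selectors give $z_\chi=Z_\chi^E(y)+O(\kappa)$. By Lemma 3, the signal of $\mathsf U_k$ is then
$$G_k(y,z)+O(\kappa)=F_E(y)_k+O(\kappa).$$
Finally, the reader of $\mathsf Y_k$ gives $y_k=F_E(y)_k+O(\kappa)$.

Choose $\kappa\le1/10$ small enough that $\|y-F_E(y)\|\le\delta$. By Lemma 2, $y$ is within $\delta$ of the codeword of the sink.

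Let $\hat y_k$ be the mean action of $\sigma$ at the reader of $\mathsf Y_k$. This number can be computed from $\sigma$ alone, and $|\hat y_k-y_k|\le\kappa$ by Lemma 4. So $\hat y$ is within $\delta+2\kappa<1/2$ of the codeword of the sink. By (2), distinct codewords are more than $1$ apart. Hence $\sigma$ identifies the sink.

A sample from $\mathsf S_{g,\chi}$ can be simulated with one probe of label $g$, and the other anchors need no probes. By Lemma 1, the learner makes $\Omega(\ell^2/q)=\Omega(\ell^2/\epsilon)$ requests in expectation on some instance.

The number of anchors is $2D+C(\ell+1)+1=2259(\ell+1)+1$. Take the largest $\ell$ for which this is at most $d$, and pad with copies of the null anchor. This proves Theorem 1. ∎

## 6 Conclusion

Under linear function approximation, games have statistical costs that MDPs do not. Stationary general-sum equilibria incur the full dimension factor of a covering argument. In zero-sum games, closure under the Bellman equation does not suffice for efficient self-play.

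Several questions remain. For fixed $m$ and $\gamma$, we have not determined where between $d^2/\epsilon+d/\epsilon^2$ and $d^2/\epsilon^2$ the sample complexity of stationary CCEs lies. We also do not know whether a lower bound superlinear in $d$ holds with polynomially many actions, or for equilibria from a single initial state.

## Appendix A. Proofs of the Upper Bounds

### A.1 Technical Lemmas

**Lemma 5 (Stable Selection).** Let $u$ and $u'$ be $m$-player games with payoffs in $[0,1]$ and $\|u-u'\|_\infty\le\rho$. For $\eta\in(0,1]$,
$$\|v_\eta(u)-v_\eta(u')\|_2^2\le6m\rho/\eta.$$

*Proof.* Let $\mathcal K$ and $\mathcal K'$ be the compact convex sets of payoff vectors of $\eta$-CCEs of the two games. An $\eta$-CCE of $u$ is an $(\eta+2\rho)$-CCE of $u'$. Mix it with an exact CCE of $u'$, giving the latter weight $2\rho/(\eta+2\rho)$. The result is an $\eta$-CCE of $u'$, and each payoff has changed by at most $3\rho/\eta$. By symmetry, the Hausdorff distance between $\mathcal K$ and $\mathcal K'$ is at most $h=3\sqrt m\rho/\eta$.

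Let $v$ and $v'$ be their points of least norm. Choose $w\in\mathcal K$ within $h$ of $v'$. Optimality gives $\langle v,w-v\rangle\ge0$, so $\langle v,v-v'\rangle\le\sqrt m\,h$. Similarly $\langle v',v'-v\rangle\le\sqrt m\,h$. Adding the two inequalities proves the lemma. ∎

**Lemma 6 (Verification).** Suppose that at every state $x$, $\sigma(x)$ is an $\alpha$-CCE of $u_x^y$ with payoff vector $v(x)$. Suppose also that $|\mu_j(v_i)-y_{ij}|\le\zeta$ for all $i,j$. Then $\sigma$ satisfies (1) with $\epsilon=(\alpha+2\zeta)/(1-\gamma)^2$.

*Proof.* Multiply the rewards by $1-\gamma$. The one-step backup of $v_i$ differs from $u_{x,i}^y$ by at most $\zeta$ at every joint action. So the evaluation operator of $\sigma$ moves $v_i$ by at most $\zeta$, and the best-response operator raises it by at most $\alpha+\zeta$. Both are monotone $\gamma$-contractions. Their fixed points are therefore at least $v_i-\zeta/(1-\gamma)$ and at most $v_i+(\alpha+\zeta)/(1-\gamma)$, respectively. Subtract, and undo the scaling. ∎

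In the next two subsections, $1/\eta=\lceil18/((1-\gamma)^2\epsilon)\rceil$, and $\iota$ is a large constant times $\log(2md/(\eta p))$.

### A.2 Proof of Theorem 2(a)

By Lemma 5, the map $y\mapsto(\hat\mu_j(v_i^y))_{i,j}$ is a continuous map from the cube to itself, so it has a fixed point.

Take a grid in the cube with mesh $\eta^3/(6m)$. It has $\exp(O(md\iota))$ points. For a suitable $n=O(md\iota/\eta^2)$, Hoeffding's inequality gives $|(\hat\mu_j-\mu_j)(v_i^y)|\le\eta$ for all $i,j$ and all grid points, with probability $1-p$. By Lemma 5, the bound $3\eta$ then holds for all $y$. Apply Lemma 6 with $\alpha=\eta$ and $\zeta=3\eta$. The total sample size is $dn$. ∎

### A.3 Proof of Theorem 2(b)

**Heavy states.** Draw $n_0=\lceil\iota^2/\eta^2\rceil$ samples from each anchor, and let $\mathcal S_0$ be the set of states seen. Each anchor has at most $\iota/\eta^2$ states of mass above $\eta^2/\iota$, and each of these is missed with probability at most $e^{-\iota}$. So with probability $1-p/3$,
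$$\mu_j(x)\le\eta^2/\iota\qquad\text{for all } j\text{ and all } x\notin\mathcal S_0.\tag{6}$$
Condition on such a set $\mathcal S_0$.

**Candidates.** Let $\mathcal G$ and $\mathcal G'$ be the grids in $[0,1]^{m\times d}$ with mesh $\eta$ and $\eta^2/(md)$, respectively. For each state $x$ and each $g\in\mathcal G$, fix an NE $\pi^g(x)$ of $u_x^g$, with payoff vector $w^g(x)$.

Let $\lambda_y$ be the law on $\mathcal G$ obtained by rounding the coordinates of $y$ independently and without bias to adjacent grid values. The total variation distance between $\lambda_y$ and $\lambda_{y'}$ is at most $md\|y-y'\|_\infty/\eta$. Draw $g(y,x)\sim\lambda_y$ independently for all $y\in\mathcal G'$ and all $x$.

A *candidate* is a pair $(y,\pi)$ with $y\in\mathcal G'$ such that:

- $\pi(x)=\pi^{g(y,x)}(x)$ for $x\notin\mathcal S_0$;
- $\pi(x)$ is any $2\eta$-NE of $u_x^y$ for $x\in\mathcal S_0$.

In both cases $\pi(x)$ is a $2\eta$-NE of $u_x^y$. Let $v(x)$ be its payoff vector in that game. The algorithm draws $n$ new samples from each anchor, and outputs the policy of a candidate that minimizes $\max_{i,j}|\hat\mu_j(v_i)-y_{ij}|$.

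**A good candidate exists.** Consider the following continuous map on pairs $(y,\pi|_{\mathcal S_0})$, where $y$ ranges over the cube and $\pi$ over product policies. It updates each $\pi(x)$ by Nash's improvement map for $u_x^y$, whose fixed points are the NEs of that game. It replaces $y_{ij}$ by
$$\sum_{x\in\mathcal S_0}\mu_j(x)\,u^y_{x,i}(\pi(x))+\sum_{x\notin\mathcal S_0}\mu_j(x)\,\mathbb E_{g\sim\lambda_y}w_i^g(x).\tag{7}$$
Take a Brouwer fixed point and round its $y$ to $\mathcal G'$. This changes both $y_{ij}$ and (7) by at most $\eta$. The rounded $y$ does not depend on the draws $g(\cdot,\cdot)$.

Now replace each expectation in (7) by $w_i^{g(y,x)}(x)$. By (6), $\sum_{x\notin\mathcal S_0}\mu_j(x)^2\le\eta^2/\iota$. Hoeffding's inequality thus shows that, with probability $1-p/3$, this changes (7) by at most $\eta$ for all $i,j$. Evaluating the payoffs in $u_x^y$ instead of $u_x^{g(y,x)}$ costs another $\eta$. So some candidate has $\max_{i,j}|\mu_j(v_i)-y_{ij}|\le4\eta$.

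**Uniform concentration.** Outside $\mathcal S_0$, the candidates give at most $m|\mathcal G'|$ different functions $v_i$. Among $[0,1]$-valued functions supported on $\mathcal S_0$, the largest deviation is attained at one of $2^{|\mathcal S_0|}$ indicators. Hence a suitable $n=O((md\iota+dn_0)/\eta^2)$ gives $|(\hat\mu_j-\mu_j)(v_i)|\le2\eta$ for all candidates, with probability $1-p/3$.

The output then satisfies Lemma 6 with $\alpha=2\eta$ and $\zeta=8\eta$. It is a product policy, so it is an $\epsilon$-NE. The total sample size is $d(n_0+n)$. ∎

### A.4 Proof of Proposition 1

Let $\eta=(1-\gamma)^3\epsilon/8$, and let $J$ be the least integer with $\gamma^{J-1}\le\eta$. Set $y^{J+1}=0$. For $t=J,\dots,1$, let $\pi_t(x)$ be an NE of $u_x^{y^{t+1}}$, with payoff vector $v^t(x)$. Let $y^t_{ij}$ be the average of $v_i^t$ over $\tilde O(\eta^{-2})$ fresh samples from $\mu_j$, shared by all players. With probability $1-p$, we have $|y_{ij}^t-\mu_j(v_i^t)|\le\eta$ for all $t,i,j$.

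For (a), play $\pi_1,\dots,\pi_J$ and then any product policy. By backward induction, the normalized value and the normalized best-response value from time $t$ are both within $\eta/(1-\gamma)+\gamma^{J+1-t}$ of $v_i^t$. Taking $t=1$ gives (1).

For (b), induction shows that every stage game is constant-sum. Each NE payoff is then a maximin value, which is $1$-Lipschitz in the payoffs. Therefore
$$\|y^t-y^{t+1}\|_\infty\le2\eta+\gamma\|y^{t+1}-y^{t+2}\|_\infty,$$
and so $\|y^1-y^2\|_\infty\le3\eta/(1-\gamma)$. Apply Lemma 6 to $\pi_1$, with $y=y^2$, $\alpha=0$ and $\zeta=4\eta/(1-\gamma)$. ∎

## Appendix B. Proof of Theorem 3

A game is indexed by a string $b^*\in\{1,2\}^{H-1}$ and a sign $\theta$. During the first $H-1$ steps, the state records the column player's past actions, and all features and rewards are zero. At step $H$ the state is $x^*$ if those actions spell $b^*$. Otherwise it is a state with zero features and rewards. At $x^*$,
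$$\phi(x^*,\cdot,\cdot)=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad r_H=\theta\phi.$$

For every real $w$, the matrix $w\phi(x,\cdot,\cdot)$ is skew-symmetric at every state, so its value is zero. The game is therefore minimax complete, with $w'=0$ for $h<H$ and $w'=\theta$ for $h=H$. Its value is zero.

Draw $b^*$ and $\theta$ uniformly. Couple the algorithm with a run on the game in which $x^*$ is never reached. The two runs agree until $b^*$ is played. So they agree through all $K$ episodes with probability at least $1-K/2^{H-1}\ge1/2$. Both this event and the second run are independent of $\theta$.

Let $\pi$ be any row policy produced in the second run. Let $\alpha$ be its probability of choosing row 1 at $x^*$ when the opponent plays $b^*$. If $\theta=1$, column 1 holds $\pi$ to $-(1-\alpha)$. If $\theta=-1$, column 2 holds it to $-\alpha$. Thus $V_1^{\pi,*}$ averages at most $-1/2$ over $\theta$, while $V_1^{*,\nu}\ge0$ for every $\nu$. Each policy pair, whether played or output, has expected duality gap at least $1/4$. ∎

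## Appendix C. Proof of Theorem 4

### C.1 Deleting the Net

**The game.** Let $N=5K^2$, and choose algebraically independent numbers $t_1,\dots,t_N\in(0,1)$. The states are $x_0$, the integers in $[N]$, and $z_2,\dots,z_7$. At both steps the reward parameter is $\theta=(0,\frac14,0,0,-1,1,0)$. The measure $\mu_1$ is uniform on $[N]$, and $\mu_j$ is concentrated on $z_j$ for $j\ge2$.

At $z_j$, every action pair has feature $e_j$. At $x_0$, row $a\in\{1,2\}$ has feature $e_a$ in both columns. At $x\in[N]$, the features are
$$\begin{pmatrix}\varphi_x&e_6\\e_5&e_7\end{pmatrix},\qquad\varphi_x=(1-t_x)e_3+t_xe_4.$$
This game satisfies the normalization of Xie et al.: $\|\phi\|_2\le1$, $\|\theta\|_2\le\sqrt d$ and $\|\mu(\mathcal S)\|_2\le\sqrt d$.

Put $n_0=\lceil100\beta^2\rceil$. First run $n_0$ episodes from each of $z_2,\dots,z_6$. Start all later episodes at $x_0$.

**The solver.** For $U\subseteq[N]$, define the following quantity on the span of $e_3$ and $e_4$:
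$$W_{U,x}=\varphi_x^\top\Big((n_0+1)I+\sum_{x'\in U}\varphi_{x'}\varphi_{x'}^\top\Big)^{-1}\varphi_x.$$
It is a rational function of $(t_1,\dots,t_N)$ with rational coefficients. As a function on $\mathbb R^N$, it is bounded by $1$ if $x\in U$, and it is unbounded if $x\notin U$. By algebraic independence, the set
$$\mathcal B=\big\{\beta\sqrt{W_{U,x}}:x\in U\subseteq[N]\big\}$$
contains no number $\beta\sqrt{W_{U,x}}$ with $x\notin U$.

When both diagonal action pairs are pure equilibria, the solver returns $(2,2)$ if $\overline Q(1,1)\in\mathcal B$, and $(1,1)$ otherwise. On all other inputs it uses any fixed CCE rule.

**The run.** With probability at least $0.9$, the first $K$ draws from $\mu_1$ are distinct. On this event, we show by induction that every episode from $x_0$ plays row 1 and then $(1,1)$. Let $U$ be the set of states in $[N]$ visited so far.

At step 2 and any $x\in[N]$, the ridge estimates give
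$$\overline Q(1,1)=-\underline Q(1,1)=\beta\sqrt{W_{U,x}}\le\tfrac1{10},\qquad\overline Q(2,1)<-\tfrac12,\qquad\underline Q(1,2)>\tfrac12.$$
Since $e_7$ has never been played, $\overline Q(2,2)=2$ and $\underline Q(2,2)=-2$. So both diagonal pairs are equilibria. The solver selects $(1,1)$ at unvisited states. At visited states it selects $(2,2)$, which gives $\overline V_2=2$.

At $x_0$, every past regression target for row 1 therefore equals $2$. With $n=|U|$, the upper estimate for that row is
$$\min\Big\{2,\ \frac{2n}{n+1}+\frac\beta{\sqrt{n+1}}\Big\}=2.$$
The upper estimate for row 2 is at most $0.7$. Every CCE thus chooses row 1. The next state is unvisited, so $(1,1)$ is played, which completes the induction.

In each such episode, the row player could secure $1/2$ with row 2 at $x_0$. The column player holds the policy actually used to at most $0$ by always choosing column 1. Each of these episodes has duality gap at least $1/2$, which proves (a).

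### C.2 Replacing the Net

The proof of Theorem 1 in Xie et al. (2020) uses their rounding subroutine only through two properties.

1. Its output is a $(2/T)$-CCE of $(\overline Q,\underline Q)$. This is their Lemma 4.
2. The functions $\overline V$ and $\underline V$ lie uniformly within $1/T$ of a fixed family of $\exp(O(d^2\iota))$ functions. This is the union bound in their Lemma 2.

Our subroutine returns a $(1/T)$-CCE, so the first property holds.

For the second, suppose two pairs $(\overline Q,\underline Q)$ are uniformly within $\rho$ of each other. Lemma 5 shows that their value functions are uniformly within $2H\sqrt{12\rho T}$. This equals $1/T$ for $\rho=1/(48H^2T^3)$. By their covering lemma, the class of $Q$ functions has a $\rho$-net of log-size $O(d^2\log(dT\beta/\rho))=O(d^2\iota)$. The value functions of pairs from this net form the required family. The net now appears only in the analysis, which proves (b). ∎
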